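# How often does the posterior exist? Conditional copula BART models fitted to ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional copulas are often fitted to scaled ranks as though these were draws from the copula. We ask how often this yields a posterior distribution when the copula parameter has the loss-based Bayesian additive regression trees (BART) prior of Basu, Leisen, Villa and Wilson. Although the prior is proper, one observation with the same rank in both margins can make the posterior improper. We give an exact criterion for existence and find its asymptotic probability in five copula families. For the Gaussian copula the probability converges to an explicit limit that is at most $e^{-2}$. For the Student-t, Clayton and Gumbel copulas it is asymptotic to $Cn^{-\kappa}$, with an explicit $\kappa>0$. For the Frank copula it tends to one at an explicit rate. The main tool is a mod-Poisson limit theorem for the fixed points of the rank permutation under tail dependence. Lastly, we characterise the variance hyperpriors that restore existence.

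## 1 Introduction

Copulas allow the dependence between random variables to be modelled separately from their margins. When the margins are unknown, it is common to evaluate the copula density at scaled ranks (Genest et al., 1995). A Bayesian analysis then treats the result as a likelihood. Liu (2026) proved that this is consistent for a broad class of copula models with compact parameter sets.

Conditional copulas (Patton, 2006) let the dependence vary with a covariate. Basu et al. (2025) modelled the copula parameter by a sum of regression trees (Chipman et al., 2010), using the loss-based tree prior of Serafini et al. (2024), and fitted their case studies to ranks. Their prior is proper, so the posterior exists for Lebesgue almost every dataset. However, ranks lie on a lattice, and a posterior can fail to exist on a null set, as Fernández and Steel (1999) showed for rounded data in regression. Here the danger is an observation whose two ranks agree. A tree can give it a terminal node of its own, and its copula density is unbounded as the dependence becomes perfect.

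Such observations are the fixed points of the rank permutation. They are also the correct matches in the broken sample problem of DeGroot et al. (1971), whose limiting distribution was studied by Goel and Ramalingam (1989) and Zolotukhina (2000). Mukherjee (2016, Corollary 1.7) proved a Poisson limit with mean $\int_0^1c(u,u)\,du$ for every copula density $c$ that is positive and continuous on the closed unit square; see also the survey of Borga et al. (2026). Of our five families, this condition admits only the Frank copula. For three of the others the integral is infinite. We then need a probability that tends to zero, with small relative error, which a weak limit does not provide.

In this article, we determine exactly which datasets give a posterior and how often they occur. The main probabilistic result describes the generating function of the number of fixed points for densities that may be singular at the corners. For the tail dependent families it gives a Gaussian limit with mean and variance $\kappa\log n$, and it shows that the probability of no fixed point is asymptotic to $Cn^{-\kappa}$. To our knowledge these conclusions are new. We claim no novelty for the Poisson form of the limit in the Gaussian case, but we prove the version that we need.

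Section 2 describes the model. Section 3 treats a fixed dataset and Section 4 treats random samples. Section 5 discusses the examples of Basu et al. (2025), and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

We write $\bar u=\min(u,1-u)$. The letters $C$ and $\epsilon$ denote positive constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds up to such constants.

### 2.1 Conditional copula

We observe $(x_i,y_{1i},y_{2i})$ for $1\le i\le n$, with $x_i$ in a Euclidean space. If $R_i$ and $S_i$ are the ranks of $y_{1i}$ and $y_{2i}$, the pseudo observations are
$$u_i=\frac{R_i}{n+1},\qquad v_i=\frac{S_i}{n+1}.$$
The copula density is $c(u,v\mid\theta)$, where $\theta=h(\eta)$ and $\eta\in\mathbb R$. We use the links of Basu et al. (2025):

| | Gaussian and Student-t | Clayton | Gumbel | Frank |
|---|---|---|---|---|
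| $h(\eta)$ | $(e^\eta-1)/(e^\eta+1)$ | $e^\eta$ | $1+e^\eta$ | $\eta$ |

The Student-t copula has fixed degrees of freedom $\nu>0$. The Frank copula at $\theta=0$ is the independence copula.

### 2.2 Loss-based BART

Let $\eta_i=\sum_{t=1}^m g(x_i,T_t,M_t)$, where $g(x,T,M)$ is the entry of $M$ attached to the terminal node of $T$ containing $x$. The number of trees $m\ge1$ is arbitrary, and the trees are independent with the loss-based prior. We use only that every terminal node contains an observation, and that every partition of the observations produced by such a tree has positive prior probability.

The entries of $M_t$ are conditionally independent $\mathcal N(0,\sigma_t^2)$ variables. The $\sigma_t^2$ are independent copies of $\sigma^2\sim\mathrm{InvGamma}(a,b)$, so that $E\sigma^k<\infty$ if and only if $k<2a$. The simulations of Basu et al. (2025) use $a=1$ and $b=2$.

The posterior exists if and only if
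$$Z=E_{\rm prior}\prod_{i=1}^n c\big(u_i,v_i\mid h(\eta_i)\big)<\infty .$$

## 3 Existence of the Posterior

In this section the $(u_i,v_i)$ are arbitrary points of $(0,1)^2$, so average ranks are also covered.

**Definition 3.1 (Coincidence).** Observation $i$ is a *match* if $u_i=v_i$ and a *reverse match* if $u_i+v_i=1$. For the Clayton and Gumbel families, a *coincidence* is a match. For the other families, it is a match or a reverse match. The number of coincidences is $N_n$.

**Definition 3.2 (Singular group).** A *group* consists of all observations with a given covariate value. It is *singular* in the following cases:

- Clayton or Gumbel family: all its members are matches.
- Gaussian family: all its members are matches, or all are reverse matches.
- Student-t family: its proportion of matches, or of reverse matches, exceeds $(\nu+1)/(\nu+2)$.

**Theorem 3.1.**

1. *For the Gaussian, Student-t, Clayton and Gumbel families, $Z<\infty$ if and only if no group is singular. In particular, for distinct covariate values, $Z<\infty$ if and only if $N_n=0$.*
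2. *For the Frank family with scalar covariates $x_1<\dots<x_n$, let $G_n$ be the number of maximal runs of observations that are not coincidences. Then $Z<\infty$ if and only if $N_n-G_n<2a$.*

The integral defining $Z$ is always finite conditionally on $\sigma_1,\dots,\sigma_m$; see (A.3). Thus every full conditional of the backfitting sampler is proper even when there is no posterior to converge to, as in Hobert and Casella (1996).

We next examine four natural modifications, each made on its own.

**Proposition 3.2.** *Suppose that the covariate values are distinct and the family is Gaussian, Student-t, Clayton or Gumbel.*

1. **Choice of hyperprior.** *Let $\sigma^2$ have any distribution on $(0,\infty)$. If $Ee^{t\sigma^2}<\infty$ for all $t>0$, then $Z<\infty$. If $Ee^{t\sigma^2}=\infty$ for some $t>0$, then $Z=\infty$ whenever $N_n>8t$.*
2. **Choice of link function.** *For the Clayton or Gumbel family, let $h$ be an increasing bijection onto the interior of the parameter range. Suppose that $h(\eta)\ge\eta^q$ for some $q>0$ and all large $\eta$. Then $Z=\infty$ whenever $qN_n\ge2a$.*
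3. **Choice of node size.** *Let the covariate be scalar and $m\ge2$. Require at least $s$ observations in each terminal node, and impose any positive bound on the depth. Then $Z=\infty$ whenever $N_n>2s$.*
4. **Truncation.** *Restrict the prior to $\max_i|\eta_i|\le L$. As $L\to\infty$, the conditional Kendall's tau satisfies $|\tau(x_i)|\to1$ in posterior probability at every coincidence.*

## 4 Probability of Existence

### 4.1 The number of coincidences

Let $(U_i,V_i)$ be independent draws from a copula density $c_0$, and form pseudo observations from their ranks. In applications, $c_0$ is the unconditional copula density of the two responses.

Put $d(u)=c_0(u,u)$ if $N_n$ counts only matches, and $d(u)=c_0(u,u)+c_0(u,1-u)$ if it also counts reverse matches. Define
$$\Lambda_n=\int_{1/n}^{1-1/n}d(u)\,du .$$

**Assumption 4.1.** The density $c_0$ is positive and continuously differentiable on $(0,1)^2$. For some $A<\infty$,
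$$|\partial_u\log c_0(u,v)|\le A/\bar u,\qquad|\partial_v\log c_0(u,v)|\le A/\bar v .$$

**Assumption 4.2.** Let $\tilde c(u,v)$ be any of $c_0(u,v)$, $c_0(1-u,v)$, $c_0(u,1-v)$ and $c_0(1-u,1-v)$. Then $\lim_{\delta\downarrow0}\delta\,\tilde c(\delta u,\delta v)$ exists for all $u,v>0$.

Assumption 4.1 allows the density to grow like the reciprocal of the distance to a corner. The limits in Assumption 4.2 are tail densities (Li and Wu, 2013), and they may be zero. Appendix C verifies both assumptions for the Student-t, Clayton and Gumbel copulas and for their mixtures over bounded sets of $\eta$.

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, there is a continuous function $\Psi$ on the closed complex unit disc, with $\Psi(0)>0$, such that*
$$\sup_{|z|\le1}\left|e^{(1-z)\Lambda_n}\,Ez^{N_n}-\Psi(z)\right|\to0 .$$
*In particular, $P(N_n=0)\sim\Psi(0)e^{-\Lambda_n}$. If $\Lambda_n\to\infty$, then for each fixed $k\ge0$,*
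$$P(N_n=k)\sim\Psi(0)\,e^{-\Lambda_n}\frac{\Lambda_n^k}{k!},\qquad\text{and}\qquad\frac{N_n-\Lambda_n}{\sqrt{\Lambda_n}}\xrightarrow{d}\mathcal N(0,1).$$

On the unit circle, this is mod-Poisson convergence in the sense of Kowalski and Nikeghbali (2010). With Theorem 3.1(1), the value at $z=0$ gives the probability of existence whenever the covariate has no atoms. That conclusion allows the fitted family to be misspecified and the margins to depend on the covariate.

### 4.2 The five copula families

For explicit formulae, we consider the setting in which the model is correct and ranking is justified.

**Assumption 4.3.** The observations are independent and identically distributed, and $X$ has no atoms. Given $X=x$, the responses have continuous margins that do not depend on $x$. Their copula belongs to the fitted family, with parameter $\theta_0(x)=h(\eta_0(x))$ for a bounded measurable $\eta_0$.

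**Theorem 4.2.** *Under Assumption 4.3, the following hold as $n\to\infty$.*

1. *For the Gaussian family, $N_n$ converges in distribution to a Poisson variable with mean $2E[1/(1-\theta_0(X)^2)]$. Hence*
$$P(Z<\infty)\to\exp\left(-2E\frac1{1-\theta_0(X)^2}\right)\le e^{-2}.$$

2. *For the Student-t, Clayton and Gumbel families, there is a constant $C\in(0,\infty)$ such that*
$$P(Z<\infty)\sim Cn^{-\kappa},\qquad\frac{N_n-\kappa\log n}{\sqrt{\kappa\log n}}\xrightarrow{d}\mathcal N(0,1).$$
*Here $\kappa=E\,\kappa_0(\theta_0(X))>0$, where*
$$\kappa_0(\theta)=\begin{cases}\dfrac{\Gamma(\nu/2)}{\sqrt\pi\,\Gamma((\nu+1)/2)}\cdot\dfrac{\left(\frac{1+\theta}2\right)^{\nu/2+1}+\left(\frac{1-\theta}2\right)^{\nu/2+1}}{\sqrt{1-\theta^2}}&\text{(Student-t)},\\[3mm](1+\theta)\,2^{-2-1/\theta}&\text{(Clayton)},\\[1mm](\theta-1)\,2^{1/\theta-2}&\text{(Gumbel)}.\end{cases}$$

3. *For the Frank family with a scalar covariate, $P(Z=\infty)\asymp n^{-1-\lceil2a\rceil}$.*

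**Corollary 4.3.** *In cases 1 and 2, replace the inverse gamma hyperprior by any fixed distribution. Then $P(Z<\infty)\to1$ if and only if*
$$Ee^{t\sigma^2}<\infty\quad\text{for every }t>0 .$$
*If this condition fails in case 2, then $P(Z<\infty)=O(n^{-\kappa}\log^kn)$ for some $k$. In case 2 the same bound holds for the modifications in Proposition 3.2(2) and (3).*

Half-Cauchy, exponential and half-normal priors on $\sigma$ all fail this condition. A fixed $\sigma$, as in Chipman et al. (2010), satisfies it.

## 5 Examples

### 5.1 A tree-structured dependence function

Unranked draws from a copula density almost surely contain no coincidence. The simulations of Basu et al. (2025) mention no ranking step, so they would not reveal the problem.

In their first design, Kendall's tau is $0.8$ with probability $0.33$ and $0.3$ otherwise. If these data are ranked, Theorem 4.2 gives the following.

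| Family | Probability that the posterior exists |
|---|---|
| Gaussian | converges to about $1.8\times10^{-4}$ |
| Student-t, taking $\nu=4$ | $\sim Cn^{-\kappa}$, $\kappa\approx0.55$ |
| Clayton | $\sim Cn^{-\kappa}$, $\kappa\approx0.82$ |
| Gumbel | $\sim Cn^{-\kappa}$, $\kappa\approx0.50$ |
| Frank, $a=1$ | $1-\Theta(n^{-3})$ |

### 5.2 CIA world factbook data

The life expectancy study of Basu et al. (2025) fits Gaussian and Student-t copulas to 221 ranked observations with 180 distinct covariate values. At least 139 groups therefore have a single member, and one coincidence among these makes the posterior improper.

The reported Kendall's tau is $0.83$. For a Gaussian copula with this value, the Poisson limit in Theorem 4.2 has mean about $29$, although this figure is only asymptotic. The authors also report that some chains move to regions of higher likelihood, which is consistent with impropriety. We have not reanalysed the data and do not claim to have established the cause.

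## 6 Conclusion

We have determined when the conditional copula BART posterior exists and how often it does so for ranked data. Under the three tail dependent families, it fails to exist with probability tending to one, even when the model is correct. A minimum node size does not prevent this once there are two trees.

Existence is easy to restore. One can use a hyperprior satisfying Corollary 4.3. For untied responses, one can instead replace $v_i$ by $(S_i-\tfrac12)/(n+1)$, which removes every coincidence. We have not studied the contraction rates of the resulting posteriors. We also leave open a closed form for $\Psi(0)$ and the Frank criterion with several covariates.

## Appendix A. Proofs for a fixed dataset

In this appendix, constants may depend on the data and on the prior.

### A.1 The copula densities

**Lemma A.1.** *Fix $(u,v)\in(0,1)^2$. The function $\eta\mapsto c(u,v\mid h(\eta))$ is positive and continuous. As $\eta\to+\infty$, it behaves as follows.*

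| Family | $u=v$ | $u\ne v$ |
|---|---|---|
| Gaussian | $\asymp e^{\eta/2}$ | $O(\exp(-\epsilon e^\eta))$ |
| Student-t | $\asymp e^{\eta/2}$ | $\asymp e^{-(\nu+1)\eta/2}$ |
| Clayton, Gumbel | $\asymp e^\eta$ | $O(\exp(-\epsilon e^\eta))$ |
| Frank | $\asymp\eta$ | $O(e^{-\epsilon\eta})$ |

*For the Clayton and Gumbel families it tends to $1$ as $\eta\to-\infty$. For the other families, $c(u,v\mid h(-\eta))=c(u,1-v\mid h(\eta))$.*

*Proof.* For the Gaussian and Student-t families, let $\alpha,\beta$ be the normal or Student-t quantiles of $u,v$. Put
$$Q=\frac{\alpha^2-2\theta\alpha\beta+\beta^2}{1-\theta^2}=\frac{(\alpha-\beta)^2}{1-\theta^2}+\frac{2\alpha\beta}{1+\theta}.$$
With $t_\nu$ the univariate Student-t density, the two copula densities are
$$\frac{e^{(\alpha^2+\beta^2-Q)/2}}{\sqrt{1-\theta^2}}\qquad\text{and}\qquad\frac{(1+Q/\nu)^{-(\nu+2)/2}}{2\pi\sqrt{1-\theta^2}\;t_\nu(\alpha)t_\nu(\beta)}.$$
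Since $1-\theta^2\asymp e^{-\eta}$, the first two rows follow.

For $u\le v$, the Clayton density is
$$(1+\theta)v^{-1}(u/v)^\theta\{1+(u/v)^\theta-u^\theta\}^{-2-1/\theta}\asymp\theta(u/v)^\theta .$$
For the Gumbel family with $u\le v$, put $\alpha=-\log u$, $\beta=-\log v$ and $w=(\alpha^\theta+\beta^\theta)^{1/\theta}$. The density is
$$e^{\alpha+\beta-w}(\alpha\beta)^{\theta-1}w^{1-2\theta}(w+\theta-1)\asymp\theta(\beta/\alpha)^\theta .$$
The Frank density is
$$\frac{\theta(1-e^{-\theta})e^{-\theta(u+v)}}{(e^{-\theta u}+e^{-\theta v}-e^{-\theta(u+v)}-e^{-\theta})^2}\asymp\theta e^{-\theta|u-v|}.$$
The statements about negative $\eta$ follow from the same formulae. ∎

### A.2 Proof of Theorem 3.1

For a set $B$ of observations, let
$$\mathcal L_B(\eta)=\prod_{i\in B}c(u_i,v_i\mid h(\eta)),\qquad\mathcal I_B(\sigma)=\inf_{|r|\le1}\int\mathcal L_B(r+\mu)\,\mathcal N(\mu;0,\sigma^2)\,d\mu .$$
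Let $\mathcal P$ be a partition produced by some tree. With positive prior probability, $T_1$ produces $\mathcal P$, each other tree has a single node, and the values of those other trees sum to a number in $[-1,1]$. Hence, for any hyperprior,
$$Z\gtrsim E\Big[\mathbb 1\{\sigma\ge1\}\prod_{B\in\mathcal P}\mathcal I_B(\sigma)\Big].\tag{A.1}$$
Integrating only over $|\mu|\le1$ shows that $\mathcal I_B(\sigma)\gtrsim1/\sigma$ for $\sigma\ge1$.

**Part 1.** By Lemma A.1, $\mathcal L_B$ is bounded for every group that is not singular. If no group is singular, the likelihood is therefore bounded and $Z<\infty$.

For a singular group, the lemma gives $\gamma_B>0$ such that $\mathcal L_B(\eta)\gtrsim e^{\gamma_B|\eta|}$ on one half-line. Consequently
$$\mathcal I_B(\sigma)\gtrsim\int_0^\infty e^{\gamma_B\mu}\mathcal N(\mu;0,\sigma^2)\,d\mu\ge\tfrac12e^{\gamma_B^2\sigma^2/2}.$$
The partition into groups can be produced by a tree, so (A.1) gives
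$$Z\gtrsim E\Big[\mathbb 1\{\sigma\ge1\}\,\sigma^{-n}\exp\Big(\frac{\sigma^2}2\sum_{B\text{ singular}}\gamma_B^2\Big)\Big].\tag{A.2}$$
For the inverse gamma hyperprior, this is infinite whenever the sum is nonempty.

**Part 2, necessity.** Let $\mathcal P$ consist of the $N_n$ individual coincidences and the $G_n$ runs. At a coincidence, Lemma A.1 gives $\mathcal I_B(\sigma)\gtrsim\sigma$. Thus $Z\gtrsim E[\mathbb 1\{\sigma\ge1\}\sigma^{N_n-G_n}]$, which is infinite if $N_n-G_n\ge2a$.

**Part 2, sufficiency.** Condition on the variances and on the partitions produced by the trees, of which there are finitely many. Put $\Sigma=1+(\sum_t\sigma_t^2)^{1/2}$, and in this proof set $\eta_0=0$.

Tree $t$ contributes the vector $(\mu_1,\mu_2-\mu_1,\dots)$ to the increments $\eta_i-\eta_{i-1}$ at the first indices of its terminal nodes. This linear map of $M_t$ has determinant 1 and norm at most 2. The density of the vector is therefore at most $2^n$ times that of independent $\mathcal N(0,4\sigma_t^2)$ variables. At the cost of a factor $2^{mn}$, we may assume that the increments are independent centred Gaussian variables. The first has variance $4\sum_t\sigma_t^2$, and none has a larger variance.

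Let $i_1<\dots<i_q$ be the observations that are not coincidences, and put $i_0=0$. By Lemma A.1, the likelihood is at most
$$C\prod_{i\text{ a coincidence}}(1+|\eta_i|)\prod_{k=1}^qe^{-\epsilon|\eta_{i_k}|}.$$
If $q=0$, its expectation is $O(\Sigma^n)=O(\Sigma^{N_n-G_n})$. Otherwise, put $l_k=i_k-i_{k-1}-1$ and $D_k=\eta_{i_k}-\eta_{i_{k-1}}$, and let $s_k$ be the standard deviation of $D_k$.

Condition further on $\eta_{i_1},\dots,\eta_{i_q}$. For $i_{k-1}<i<i_k$, the variable $\eta_i$ is Gaussian with mean between $\eta_{i_{k-1}}$ and $\eta_{i_k}$ and standard deviation at most $s_k$. For $i>i_q$, it has mean $\eta_{i_q}$ and standard deviation $O(\Sigma)$. By Hölder's inequality, the first product has conditional expectation at most
$$C\big(1+\max_k|\eta_{i_k}|\big)^n\,\Sigma^{n-i_q}\prod_k(1+s_k)^{l_k}.$$
Since $\sum_k|D_k|\le2\sum_k|\eta_{i_k}|$, we also have
$$\big(1+\max_k|\eta_{i_k}|\big)^n\prod_ke^{-\epsilon|\eta_{i_k}|}\lesssim\prod_ke^{-\epsilon|D_k|/4}.$$
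The right side has expectation $O(\prod_k(1+s_k)^{-1})$. The expected likelihood is thus at most
$$C\,\Sigma^{n-i_q}\prod_{k=1}^q(1+s_k)^{l_k-1}\lesssim\Sigma^{N_n-G_n}.$$
The last step uses $1+s_1\asymp\Sigma$, $1\le1+s_k\lesssim\Sigma$ and $G_n=1+\#\{k\ge2:l_k\ge1\}$. This bound is integrable if $N_n-G_n<2a$. ∎

### A.3 Proof of Proposition 3.2

Let $\gamma=1/2$ for the Gaussian and Student-t families, and $\gamma=1$ for the Clayton and Gumbel families.

**Part 1.** Each factor of the likelihood is $O(e^{|\eta_i|})$. Given the trees and variances, $\eta_i\sim\mathcal N(0,\sum_t\sigma_t^2)$. Hölder's inequality gives
$$E\Big[\prod_ic(u_i,v_i\mid h(\eta_i))\,\Big|\,\sigma_1,\dots,\sigma_m\Big]\lesssim\exp\Big(\frac{n^2}2\sum_t\sigma_t^2\Big),\tag{A.3}$$
which proves the first assertion. The exponent in (A.2) equals $\sigma^2\gamma^2N_n/2\ge\sigma^2N_n/8$, which proves the second.

**Part 2.** Apply (A.1) to the partition into single observations. Each $\mathcal L_{\{i\}}$ is bounded away from zero on $(-\infty,1]$, so $\mathcal I_{\{i\}}(\sigma)\gtrsim1$. At a match, the density is of order $h(\eta)$ as $\eta\to\infty$, so $\mathcal I_{\{i\}}(\sigma)\gtrsim\sigma^q$. Hence $Z\gtrsim E[\mathbb 1\{\sigma\ge1\}\sigma^{qN_n}]$.

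**Part 3.** Some coincidence $i$ has at least $s$ observations on each side. Let $T_1$ have one split just before $x_i$, with values $(\mu_1,\mu_2)$. Let $T_2$ have one split just after $x_i$, with values $(\mu_3,\mu_4)$. Treat the other trees as in (A.1).

On the region $|\mu_1|,|\mu_3|,|\mu_2+\mu_4|\le1$, we have $|\eta_j|\le3$ for $j\ne i$ and $|\eta_i-\mu_2|\le2$. After integrating out the variances, the prior density there is $\gtrsim(1+|\mu_2|)^{-4a-4}$. The likelihood is $\gtrsim e^{\gamma|\mu_2|}$ on a half-line, so $Z=\infty$.

**Part 4.** At a coincidence $i$, the $i$th factor is bounded on $\{|\tau(x_i)|\le1-\epsilon\}$. This set therefore has unnormalised mass $O(e^{\gamma(N_n-1)L})$.

For the total mass, let $T_1$ separate all observations and treat the other trees as in (A.1). The density of $(\eta_1,\dots,\eta_n)$ is then $\gtrsim L^{-2a-n}$ on $[-L,L]^n$. This cube contains a unit cube on which the likelihood is $\gtrsim e^{\gamma N_nL}$. The posterior probability in question is thus $O(L^{2a+n}e^{-\gamma L})$. ∎

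## Appendix B. Proof of Theorem 4.1

We divide the ranks into blocks whose numbers of coincidences are conditionally independent, and then estimate each block separately.

First note a consequence of Assumption 4.1. Moving $v$ up to halfway towards the nearer endpoint reduces $c_0(u,v)$ by a factor of at most $2^A$. The same is true for $u$. Since the margins are uniform,
$$c_0(u,v)\le\frac{2^{A+1}}{\max(\bar u,\bar v)}.\tag{B.1}$$

### B.1 Blocks of ranks

We start with a standard switching argument.

**Lemma B.1.** *Let $\Pi$ be a random bijection between two sets of size $\ell$, with probabilities proportional to $\prod_rw_{r,\Pi(r)}$. Suppose that $0<w_{rs}\le e^\varepsilon w_{r's}$ for all $r,r',s$. For distinct $r_1,\dots,r_k$ and distinct $s_1,\dots,s_k$,*
$$e^{-2k\varepsilon}\le\frac{\ell!}{(\ell-k)!}\,P\big(\Pi(r_1)=s_1,\dots,\Pi(r_k)=s_k\big)\le e^{2k\varepsilon}.$$

*Proof.* Exchanging the values at $r$ and $r'$ maps $\{\Pi(r)=s\}$ bijectively onto $\{\Pi(r')=s\}$. It changes each weight by a factor in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Summing over $r'$ proves the case $k=1$. Conditioning on one value leaves a law of the same form, so induction completes the proof. ∎

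Now define $\Pi$ by $\Pi(R_i)=S_i$. Given both sets of order statistics, it has the above form with $w_{rs}=c_0(U_{(r)},V_{(s)})$. Call $(r,s)$ *marked* if an observation with these ranks is a coincidence. Each row and each column contains at most two marked pairs.

Let $J$ be the largest integer with $(J+1)^4\le n/2$. For an integer $K_0\le J$, divide $\{1,\dots,n\}$ into:

- the two *end blocks* $(0,K_0^4]$ and $(n-K_0^4,n]$;
- the blocks $(j^4,(j+1)^4]$ and $(n-(j+1)^4,n-j^4]$, of *level* $j$, for $K_0\le j<J$;
- the central block $(J^4,n-J^4]$, of level $J$.

A block of level $j$ has length of order $j^3$. Its elements are at distance of order $j^4$ from the nearer end.

For a block $I=(p,q]$, let $N_I$ be the number of $r\in I$ with $(r,\Pi(r))$ marked. Let $\lambda_I$ be the integral of $d$ over $[p/n,q/n]\cap[1/n,1-1/n]$. By (B.1), $\lambda_I=O(1/j)$ at level $j$, and $\lambda_I=O(\log K_0)$ for an end block.

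Let $\mathcal G$ be the $\sigma$-algebra generated by the order statistics and the sets $\Pi(I)$ for all blocks $I$. The weights factorise over blocks, so the restrictions of $\Pi$ to the blocks are independent given $\mathcal G$. Therefore
$$\Psi_n(z):=e^{(1-z)\Lambda_n}Ez^{N_n}=E\prod_I\xi_I,\qquad\xi_I=e^{(1-z)\lambda_I}E[z^{N_I}\mid\mathcal G].\tag{B.2}$$

Let $W_I$ be the number of marked pairs in $I\times\Pi(I)$. Let $\varepsilon_I$ be the maximum of $\log(w_{rs}/w_{r's})$ over $r,r'\in I$ and all $s$. Both are $\mathcal G$-measurable. Call a block of level $j$ *good* if
$$\varepsilon_I\le j^{-1/2}\qquad\text{and}\qquad\big|W_I/|I|-\lambda_I\big|\le C_0j^{-3/2},$$
and *bad* otherwise.

**Lemma B.2.** *There are constants $C_0$, $C$ and $j_0$, depending only on $A$, with the following properties for every block $I$ of level $j\ge j_0$.*

1. *The block is bad with probability at most $Ce^{-j/C}$.*
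2. *If the block is good, then $|\xi_I-1|\le Cj^{-3/2}$ for all $|z|\le1$.*

*Proof.* Write $I=(p,q]$. Consider the event
$$|nU_{(r)}-r|\le j^{5/2},\quad|nV_{(r)}-r|\le j^{5/2}\qquad\text{for }r\in\{p,q,n-p,n-q\}.\tag{B.3}$$
Each failure requires a binomial variable of variance $O(j^4)$ to deviate from its mean by at least $j^{5/2}$. By Bernstein's inequality, (B.3) fails with probability at most $Ce^{-j/C}$.

On (B.3), the $U_{(r)}$ with $r\in I$ lie in an interval of length $O(j^3/n)$ on which $\bar u\asymp j^4/n$. Assumption 4.1 gives $\varepsilon_I=O(1/j)$.

The number of pairs $(r,r)$ in $I\times\Pi(I)$ is $|I\cap\Pi(I)|$, which is the number of observations with both ranks in $I$. On (B.3), it lies between the numbers of sample points in the two deterministic squares
$$\Big(\frac{p+j^{5/2}}n,\frac{q-j^{5/2}}n\Big]^2\qquad\text{and}\qquad\Big(\frac{p-j^{5/2}}n,\frac{q+j^{5/2}}n\Big]^2 .$$
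On the larger square, $c_0$ varies by a factor $1+O(1/j)$. Both counts are therefore binomial with mean
$$\big(1+O(j^{-1/2})\big)\,|I|\int_{p/n}^{q/n}c_0(u,u)\,du=O(j^2).$$
By Bernstein's inequality, they are within $j^{3/2}$ of their means except with probability at most $Ce^{-j/C}$. Outside these exceptional events,
$$\frac{|I\cap\Pi(I)|}{|I|}=\int_{p/n}^{q/n}c_0(u,u)\,du+O(j^{-3/2}).$$
Reflecting the second coordinate gives the corresponding estimate for the pairs $(r,n+1-r)$. At most one pair is of both kinds, and it contributes $O(j^{-3})$. This proves part 1.

For a good block, Lemma B.1 gives
$$E[N_I\mid\mathcal G]=\frac{W_I}{|I|}\big(1+O(j^{-1/2})\big)=\lambda_I+O(j^{-3/2}),$$
$$E[N_I(N_I-1)\mid\mathcal G]\le\frac{e^{4\varepsilon_I}W_I^2}{|I|(|I|-1)}=O(j^{-2}).$$
For $|z|\le1$ and an integer $N\ge0$, Taylor's formula gives $|z^N-1-N(z-1)|\le2N(N-1)$. Hence
$$E[z^{N_I}\mid\mathcal G]=1+(z-1)\lambda_I+O(j^{-3/2}).$$
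Part 2 follows because $\lambda_I^2=O(j^{-2})$. ∎

### B.2 Convergence

Fix $K_0\ge\max(j_0,2)$. Let $H$ be the highest level of a bad block, with $H=K_0$ if there is none. By Lemma B.2(1), every moment of $H$ is bounded uniformly in $n$.

We always have $|\xi_I|\le e^{2\lambda_I}$. Use this for the end blocks and for levels up to $H$, and use Lemma B.2(2) above $H$. It follows that the product of $|\xi_I|$ over any set of blocks is at most $CH^C$.

For $K_0\le K\le J$, let $\Xi_{\ge K}$ be the product of the $\xi_I$ of level at least $K$. Let $\Xi_{<K}$ be the product of the rest, including the end blocks. If $H<K$, then $|\Xi_{\ge K}-1|\le CK^{-1/2}$. If $H\ge K$, then $|\Xi_{\ge K}-1|\le CH^C(H/K)^{1/2}$. Taking expectations in (B.2) gives
$$\sup_{|z|\le1}\big|\Psi_n(z)-E\,\Xi_{<K}\big|\le CK^{-1/2},\tag{B.4}$$
with $C$ independent of $n$ and $K$.

Let $N_{n,K}$ count the coincidences with $R_i\le K^4$ or $R_i>n-K^4$. Then
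$$E\,\Xi_{<K}=e^{(1-z)\Lambda_{n,K}}Ez^{N_{n,K}},\qquad\Lambda_{n,K}=\int_1^{K^4}\frac{d(y/n)+d(1-y/n)}n\,dy .$$
For fixed $K$, the integral converges by Assumption 4.2 and (B.1). We next show that $N_{n,K}$ converges in distribution.

Let $\mathbb E$ be the one-point compactification of two disjoint copies of $[0,\infty)$. Map $u$ to $n\bar u$, placed in the first copy if $u\le1/2$ and in the second otherwise. Apply this map to both coordinates of $(U_1,V_1)$, and multiply the law of the image by $n$.

The resulting measures converge on products of bounded intervals. This follows from Assumption 4.2 and dominated convergence, since (B.1) gives the locally integrable bound $C/\max(y_1,y_2)$ on their densities. For large $n$, the measure of the product of a bounded interval with $\mathbb E$, in either order, is the length of that interval. By subtraction, the measures converge vaguely on $\mathbb E^2\setminus\{(\infty,\infty)\}$.

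For $n$ independent and identically distributed points, vague convergence of $n$ times their law implies convergence to the Poisson process with the limiting intensity (Resnick, 1987, Proposition 3.21). In our limit, the finite values of each coordinate form a unit-rate Poisson process on each half-line. They are therefore almost surely distinct and infinite in number.

With probability tending to one, $N_{n,K}$ is determined by which points carry the $K^4$ smallest values, in order, in each coordinate and half-line. This functional is continuous at almost every limiting configuration. Hence $N_{n,K}$ converges in distribution.

Since $N_{n,K}\le2K^4$, it follows that $E\,\Xi_{<K}$ converges uniformly on the disc. By (B.4), the sequence $\Psi_n$ is uniformly Cauchy. Its limit $\Psi$ is continuous and satisfies $\Psi(1)=1$.

### B.3 Positivity and consequences

Take $z=0$, so that every $\xi_I$ is nonnegative. By Lemma B.2, we can choose $K_0$ so large that, with probability at least $3/4$, there is no bad block and $\Xi_{\ge K_0}\ge1/2$.

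Next choose $C_1$ such that, with probability at least $3/4$ for all large $n$,
$$nU_{(r)}\in[1/C_1,C_1]\quad\text{and}\quad n(1-U_{(n+1-r)})\in[1/C_1,C_1]\qquad\text{for }1\le r\le K_0^4 .$$
On this event, both end blocks have $\varepsilon_I\le2A\log C_1$.

For an end block $I$, the unmarked pairs in $I\times\Pi(I)$ form a bipartite graph with minimum degree at least $|I|-2\ge|I|/2$. By Hall's theorem, it has a perfect matching. By Lemma B.1, this matching has conditional probability at least some $\delta>0$ that does not depend on $n$. Thus $\xi_I\ge\delta$ for both end blocks.

The two events hold together with probability at least $1/2$. Hence $\Psi_n(0)\ge\delta^2/4$ for large $n$, and $\Psi(0)>0$.

Finally, suppose that $\Lambda_n\to\infty$, and write $Ez^{N_n}=e^{(z-1)\Lambda_n}\Psi_n(z)$. By Cauchy's estimate, the Taylor coefficients of $\Psi_n$ are uniformly bounded. Comparing coefficients gives
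$$P(N_n=k)=e^{-\Lambda_n}\big\{\Psi_n(0)\Lambda_n^k/k!+O(\Lambda_n^{k-1})\big\}.$$
Taking $z=\exp(\mathrm it/\sqrt{\Lambda_n})$ shows that the characteristic function of $(N_n-\Lambda_n)/\sqrt{\Lambda_n}$ tends to $e^{-t^2/2}\Psi(1)=e^{-t^2/2}$. ∎

## Appendix C. Proofs of Theorem 4.2 and Corollary 4.3

Let $(U_i,V_i)$ be the probability integral transforms of the responses. They have the same ranks as the responses, and their density is $c_0(u,v)=E\,c(u,v\mid\theta_0(X))$. The covariate values are almost surely distinct. Outside the Frank case, Theorem 3.1 therefore gives $P(Z<\infty)=P(N_n=0)$.

We use the formulae and notation of Lemma A.1. All bounds are uniform over bounded sets of $\eta$.

### C.1 Student-t, Clayton and Gumbel copulas

Assumption 4.1 passes to mixtures with a common $A$. Assumption 4.2 then passes to mixtures by (B.1) and dominated convergence. It thus suffices to check each family, and by symmetry we need only differentiate in $u$.

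**Clayton.** We have
$$u\,\partial_u\log c=-(\theta+1)+\frac{(2\theta+1)u^{-\theta}}{u^{-\theta}+v^{-\theta}-1}\in[-\theta-1,\theta].$$
The limit in Assumption 4.2 at $(0,0)$ is $(1+\theta)(uv)^{-\theta-1}(u^{-\theta}+v^{-\theta})^{-2-1/\theta}$. The other three limits vanish, since $c\le(1+\theta)/\max(u,v)$. On the diagonal,
$$c(u,u\mid\theta)=(1+\theta)\,u^{-1}(2-u^\theta)^{-2-1/\theta}.$$

**Gumbel.** Since $0\le\partial_\alpha w\le1$ and $w\ge\alpha$, we have $|\partial_\alpha\log c|\le1+3\theta/\alpha$. Assumption 4.1 follows from $|d\alpha/du|=1/u$ and $\alpha\ge1-u$.

Near $(1,1)$, the density is asymptotic to $(\theta-1)(\alpha\beta)^{\theta-1}w^{1-2\theta}$. This is homogeneous of degree $-1$, so the limit at that corner exists. Away from that corner, the inequalities $\alpha\beta\le w^2$ and $w\ge2^{1/\theta-1}(\alpha+\beta)$ give $c\lesssim(uv)^{2^{1/\theta-1}-1}$. The exponent exceeds $-1/2$, so the other three limits vanish. On the diagonal,
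$$c(u,u\mid\theta)=2^{1/\theta-2}\,u^{2^{1/\theta}-2}\Big(2^{1/\theta}+\frac{\theta-1}{-\log u}\Big).$$

**Student-t.** Since $Q\ge\alpha^2$ and $|\partial_\alpha Q|\lesssim\sqrt Q$, we have $|\partial_\alpha\log c|\lesssim1/(1+|\alpha|)$. Assumption 4.1 follows from $du/d\alpha=t_\nu(\alpha)\asymp\bar u/(1+|\alpha|)$.

As $|\alpha|\to\infty$, we have $\bar u=\nu^{-1}|\alpha|\,t_\nu(\alpha)\{1+O(\alpha^{-2})\}$, which is asymptotic to a constant times $|\alpha|^{-\nu}$. The density is asymptotically homogeneous of degree $\nu$ in $(\alpha,\beta)$, so Assumption 4.2 holds. Setting $\beta=\alpha$ gives
$$\bar u\,c(u,u\mid\theta)=\frac{\Gamma(\nu/2)}{2\sqrt\pi\,\Gamma((\nu+1)/2)\sqrt{1-\theta^2}}\Big(\frac{1+\theta}2\Big)^{\nu/2+1}+O(\bar u^{2/\nu})$$
at both endpoints. For $c(u,1-u\mid\theta)$, replace $\theta$ by $-\theta$.

In each family, $\bar u\,d(u)$ equals a constant plus $O(\bar u^{\epsilon})$ at each endpoint, and the two constants sum to $\kappa$. Hence $\Lambda_n-\kappa\log n$ converges. Theorem 4.1 now proves part 2.

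### C.2 Gaussian copula

Assumption 4.1 can fail here, so we treat the central and extreme ranks separately. Fix $\delta\in(0,1/4)$ and use the blocks of Appendix B with $K_0=K=\lceil(\delta n)^{1/4}\rceil$.

**Central ranks.** Every level now satisfies $j\asymp n^{1/4}$. For large $n$, the squares in the proof of Lemma B.2 lie in $[\delta/2,1-\delta/2]^2$, where $\log c_0$ and its gradient are bounded. The estimates of $\lambda_I$ and $W_I$ therefore remain valid, with constants depending on $\delta$.

To bound $\varepsilon_I$, note that $\partial_\alpha\log c=\theta(\beta-\theta\alpha)/(1-\theta^2)$. Hence $|\partial_u\log c_0|=O(\sqrt{\log n})$ when $\bar u\ge\delta/2$ and $\bar v\ge n^{-2}$. With probability at least $1-2/n$, every $\bar V_i$ is at least $n^{-2}$. On this event and (B.3), we have $\varepsilon_I=O(\sqrt{\log n}/j)\le j^{-1/2}$ for large $n$.

Thus, with probability tending to one, there is no bad block. The calculation in Lemma B.2(2) and conditional independence give
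$$Ez^{N_n-N_{n,K}}\to\exp\Big((z-1)\int_\delta^{1-\delta}d(u)\,du\Big).\tag{C.1}$$

**Extreme ranks.** We have $Q\ge(\alpha^2+\beta^2)/(1+|\theta|)$ and $\bar u\le e^{-\alpha^2/2}$. It follows that $c_0(u,v)\lesssim(\bar u\bar v)^{-\chi}$ for some $0\le\chi<1/2$.

Let $\mathcal A_1,\dots,\mathcal A_n$ be the successive intervals into which $U_1,\dots,U_{n-1}$ divide $(0,1)$. Define $\mathcal B_1,\dots,\mathcal B_n$ in the same way from $V_1,\dots,V_{n-1}$. If $(r,s)$ is marked, then $\int_{\mathcal A_r}\bar u^{-\chi}du$ and $\int_{\mathcal B_s}\bar v^{-\chi}dv$ have the same law. Two applications of the Cauchy–Schwarz inequality give
$$P(R_n=r,S_n=s)=E\iint_{\mathcal A_r\times\mathcal B_s}c_0\lesssim E\Big(\int_{\mathcal A_r}\bar u^{-\chi}du\Big)^2\le E\Big[|\mathcal A_r|\int_{\mathcal A_r}\bar u^{-2\chi}du\Big].$$

Let $r(u)$ be the index of the interval containing $u$. The distance from $u$ to either endpoint of that interval exceeds $y$ with probability at most $(1-y)^{n-1}$. Hence $E|\mathcal A_{r(u)}|^2\lesssim n^{-2}$. Exchangeability and a further application of the Cauchy–Schwarz inequality give
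$$EN_{n,K}\lesssim\int_0^1\bar u^{-2\chi}\,P\big(r(u)\text{ lies in an end block}\big)^{1/2}du .$$
The probability tends to zero when $\bar u>\delta$. Therefore $\limsup_nEN_{n,K}\le C\delta^{1-2\chi}$, with $C$ independent of $\delta$.

Letting $\delta\downarrow0$ in (C.1) shows that $N_n$ has a Poisson limit with mean $\int_0^1d(u)\,du$. Finally,
$$\int_0^1c(u,u\mid\theta)\,du=\frac1{\sqrt{1-\theta^2}}\int e^{\theta\alpha^2/(1+\theta)}\mathcal N(\alpha;0,1)\,d\alpha=\frac1{1-\theta}.$$
The other diagonal contributes $1/(1+\theta)$, and the sum is $2/(1-\theta^2)$. This proves part 1.

### C.3 Frank copula

Label the observations in increasing order of the covariate. Condition on the covariates, the $U_i$ and the order statistics of the $V_i$. The bijection $i\mapsto S_i$ then has weights $c(U_i,V_{(s)}\mid\theta_0(X_i))$, which are bounded above and away from zero. By Lemma B.1, for fixed $k$, any $k$ specified observations are all coincidences with probability $\asymp n^{-k}$.

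Consider the path with vertices $0,1,\dots,n+1$, and treat $0$ and $n+1$ as additional coincidences. The number of edges joining two coincidences is $N_n+1-G_n$. By Theorem 3.1(2), $Z=\infty$ if and only if there are at least $r=\lceil2a\rceil+1$ such edges.

This happens if the first $r$ observations are coincidences, so $P(Z=\infty)\gtrsim n^{-r}$.

For the upper bound, take $n>r$ and choose any $r$ edges. Suppose that exactly $q$ of their connected components contain neither $0$ nor $n+1$. These edges involve $r+q$ observations, and there are $O(n^q)$ such choices. A union bound gives
$$P(Z=\infty)\lesssim\sum_{q=0}^rn^q\,n^{-r-q}\lesssim n^{-r}.$$
This proves part 3. ∎

### C.4 Proof of Corollary 4.3

If all exponential moments of $\sigma^2$ are finite, then $Z<\infty$ by Proposition 3.2(1). In each of the other situations, Proposition 3.2 gives a fixed $k$ such that $Z<\infty$ implies $N_n\le k$.

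In the Gaussian case, $P(N_n\le k)$ has a limit below one by Theorem 4.2(1). In the Student-t, Clayton and Gumbel cases, it is $O(n^{-\kappa}\log^kn)$ by Theorem 4.1 and Section C.1. ∎
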